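# When Networks Cannot Stay Tiny: The Worst-Case Cost of Fixing Expressivity Bottlenecks

Claude

*Autonomous unpublished manuscript*

## Abstract

Several methods grow a neural network by adding neurons that reduce its expressivity bottleneck, the part of the functional gradient that no parameter update can reproduce. They also aim to keep the network small. We determine when these two goals are compatible, in the worst case over finite datasets, for fully connected ReLU networks of fixed depth whose scalar output starts at zero.

For binary cross-entropy, and for every even, convex, continuously differentiable regression loss with a unique minimum, there is an explicit critical tolerance on the relative bottleneck. It equals 0 for the square loss and 1 for cross-entropy and the Huber loss. At or above it, a width that solves the task is enough. Below it, some datasets of $n$ samples require $\Omega(n)$ parameters, whatever the weights. Yet these tasks are solved at the same depth with width $O(1)$ for one hidden layer, and with width $O(\log n)$ for any other fixed depth. The order $n$ is optimal, and one extra layer of at most four neurons removes the obstruction on these datasets. We also show that, even for the square loss, a hidden layer can report an almost total bottleneck while the network follows the functional gradient exactly.

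## 1 Introduction

**Growing along the functional gradient.** Verbockhaven et al. (2024) define the expressivity bottleneck of a network as the distance from the functional gradient to the tangent space of the architecture. Their method, TINY, starts from a thin network and adds the neurons that best reduce this distance at first order. It belongs to a family of gradient-based growth rules that includes GradMax (Evci et al., 2022), and it has been extended to general computation graphs (Douka et al., 2025). Its best convergence guarantee, proved for least squares, allows as many neuron additions as there are samples. One would hope that better chosen neurons could fix the bottleneck much more cheaply whenever a small network solves the task.

**Tolerances.** Recent work turns the bottleneck into a certificate. Csillag et al. (2026) prove that functional gradient descent converges when each gradient is approximated within a relative tolerance. CAGE-NAS (Florido Gomez and Rivaud, 2026) widens a network of fixed depth until such a tolerance is met, and only then takes a step. It uses the square loss and leaves classification to future work. These guarantees do not say how large the network becomes. We know of no earlier lower bound comparing this size with the size that the task requires.

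**Depth separation and memorization.** For a non-quadratic loss, the functional gradient is a nonlinear function of the residual, so it may be harder to represent than the solution. This links our question to depth separation (Eldan and Shamir, 2016; Safran and Shamir, 2017). The closest result is the exponential separation between all adjacent depths of Safran (2026), whose recursion we adapt for deep networks. At the other extreme, arbitrary labels can be memorized with width $n$ in one hidden layer (Zhang et al., 2017) and with width $O(\sqrt n)$ in two (Huang, 2003; Yun et al., 2019).

We show that fixing a bottleneck at fixed depth can cost as much as this memorization. For ReLU networks with scalar output, our contributions are to:

- find, for each loss we consider, the exact tolerance at which the worst-case width needed to train from the zero output jumps from that of a solution to that of a memorizing network;
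- give a planar dataset, classified by three neurons, on which $m$ neurons in one hidden layer capture only an $O(m/n)$ fraction of the initial cross-entropy gradient;
- show that, for cross-entropy, projected functional gradient flow then keeps the loss near chance level for a long time;
- show that the bottleneck of a hidden layer can be a false alarm, even for the square loss.

The lower bounds hold for all real weights. They therefore apply to any rule for choosing neurons, whatever its running time.

## 2 Main concepts

### 2.1 Notations

A dataset is a list of $n$ samples $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, with repetitions allowed. Functions are identified with their values on the inputs, and
$$\langle f,g\rangle=\frac1n\sum_i f(x_i)g(x_i),\qquad \cos(f,g)=\frac{\langle f,g\rangle}{\|f\|\,\|g\|},\qquad \|f\|_\infty=\max_i|f(x_i)|.$$

Networks are fully connected, with activation $\sigma(t)=\max(t,0)$, biases, and an affine scalar output. The *depth* is the number of hidden layers. The *width* is the number of neurons in the largest hidden layer. The *size* is the number of parameters.

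The training loss is $\mathcal L(f)=\frac1n\sum_i\ell(f(x_i),y_i)$. The desired update $v=v(f)$ is minus its gradient for the inner product above. We consider two settings.

- **Regression.** Here $\ell(z,y)=\varphi(y-z)$, where $\varphi$ is even, convex and $C^1$, with $\varphi(0)=0<\varphi(t)$ for $t\ne0$. With $\psi=\varphi'$, we have $v=\psi(y-f)$.
- **Cross-entropy.** Here $y_i=\pm1$ and $\ell(z,y)=\log(1+e^{-yz})$, so $v=y/(1+e^{yf})$. We set $\psi=\frac12\operatorname{sign}$.

A dataset is *$(L,k)$-realizable* if some network $F$ of depth $L$ and width at most $k$ solves it. This means $F=y$ in regression and $yF>0$ for cross-entropy. In both settings, $v(0)=\psi\circ F$.

### 2.2 Approach

**Relative bottleneck.** Let $T_\theta$ be the cone of one-sided derivatives $\lim_{\gamma\downarrow0}(f_{\theta+\gamma\delta}-f_\theta)/\gamma$, over all parameter directions $\delta$. It is the usual tangent space whenever no pre-activation vanishes on the data.

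**Definition 2.1.** The relative bottleneck at $\theta$ is
$$\rho(\theta)=\frac{\operatorname{dist}(v,T_\theta)^2}{\|v\|^2}\in[0,1],\qquad v=v(f_\theta),$$
with $\rho=0$ if $v=0$. A *run* is a continuous parameter path $(\theta(t))_{t\ge0}$ with $f_{\theta(0)}=0$ and $\mathcal L(f_{\theta(t)})\to0$. It has *tolerance* $\eta$ if $\rho(\theta(t))\le\eta$ for all $t$.

The numerator is the quantity in Definition 3.1 of Verbockhaven et al. (2024), taken at the output. All parameters may move. Restricting the move to one layer, as TINY does, can only increase it.

**Critical tolerance.** To each loss we associate
$$\kappa=\frac{\sup_{t>0}\psi(t)/t}{\inf_{t>0}\psi(t)/t}\in[1,\infty],\qquad \eta^*=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2,$$
with $\eta^*=1$ when $\kappa=\infty$.

| Loss | $\eta^*$ |
|---|---|
| square | $0$ |
| $t^2/2+\lambda\log\cosh t$, with $\lambda>0$ | $(\lambda/(2+\lambda))^2$ |
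| Huber, $\log\cosh$, or $\lvert t\rvert^p$ with $1<p\ne2$ | $1$ |
| cross-entropy | $1$ |

**Hidden directions.** Our lower bounds come from functions that are almost orthogonal to every small network.

**Definition 2.2.** A function $u\neq0$ is *$\varepsilon$-hidden* from a class of networks if $\langle u,h\rangle^2\le\varepsilon\|u\|^2\|h\|^2$ for every $h$ in the class.

Throughout, we write
$$N_1(k,n)=n,\qquad N_L(k,n)=\min\{n,\,2^{k/14}\}\quad\text{for }L\ge2.$$
A *lattice law* is a probability distribution with rational weights and finite support contained in $\tau\mathbb Z$, for some $\tau>0$. The following statement, proved in Appendix A, says that the non-affine part of a function of a small network can be hidden from much larger networks of the same depth.

**Proposition 2.3.** Fix $L\ge1$, $\varepsilon\in(0,1)$, a lattice law $\nu$, and a nonzero $u_0\in L^2(\nu)$ orthogonal to all affine functions. There is $c>0$ such that, for all large enough $k$ and $n$, there are a list of at most $n$ inputs and a network $F$ of depth $L$ and width at most $k$ with these properties:

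1. the values of $F$ on the inputs have empirical law $\nu$;
2. $u_0\circ F$ is $\varepsilon$-hidden from the networks of depth $L$ and size at most $cN_L(k,n)$.

The input dimension and the width of $F$ are $O(1)$ if $L=1$, and $O(\log N_L(k,n))$ if $L\ge2$.

## 3 The cost of fixing expressivity bottlenecks

Fix a loss, a depth $L\ge1$ and a tolerance $\eta\in[0,1)$. Constants in this section depend only on these three choices. The proofs are in Appendix C.

### 3.1 At or above the critical tolerance

**Proposition 3.1.** If $\eta\ge\eta^*$, every $(L,k)$-realizable dataset has a run of depth $L$, width at most $k$ and tolerance $\eta$.

This run borrows the hidden layers of a solution and trains only the output layer. It shows that expressivity is no obstacle, but it does not provide an algorithm for finding those layers.

### 3.2 Below the critical tolerance

Our main result is that the tolerance of this simple run cannot be improved at moderate cost.

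**Proposition 3.2 (Main lower bound).** If $\eta<\eta^*$, there are $c,B>0$ with the following property. For all large enough $k$ and $n$, there is an $(L,k)$-realizable dataset, with at most $n$ samples and at most four label values, on which
$$\rho(\theta)>\eta$$
for every network of depth $L$ and size at most $cN_L(k,n)$ such that $\|f_\theta\|_\infty\le B$. The input dimension is bounded as in Proposition 2.3.

Consider a method that starts with outputs in $[-B,B]$ and widens the network, preserving its function, until $\rho\le\eta$. It builds $\Omega(N_L(k,n))$ parameters before its first step. For instance, the tangent-space certificate of CAGE-NAS asks for $g\in T_\theta$ with $\|g-v\|<\|g\|/2$, which implies $\rho<1/4$. The lower bound applies to this certificate for every loss with $\kappa>3$.

### 3.3 Architectures that suffice

**Proposition 3.3.** An $(L,k)$-realizable dataset with at most $n$ samples has a run of tolerance $0$ in each of the following architectures:

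- (a) depth $L$, with width $n$ if $L=1$ and width $2\lceil\sqrt n\rceil$ if $L\ge2$;
- (b) depth $L$ and width $(2k+1)4^k$, for cross-entropy and $L\ge2$;
- (c) $L$ hidden layers of width $k$ followed by one hidden layer of $q$ neurons, if the labels take at most $q$ values and $q\ge2$.

Let $M_L(k,n,\eta)$ be the least $m$ such that every $(L,k)$-realizable dataset with at most $n$ samples has a run of depth $L$, width at most $m$ and tolerance $\eta$.

**Corollary 3.4.** If $\eta\ge\eta^*$, then $M_L(k,n,\eta)\le k$. If $\eta<\eta^*$, then for large $k$ and $n$,
$$M_L(k,n,\eta)=\begin{cases}\Theta(n)&\text{if }L=1,\\ \Theta(\sqrt n)&\text{if }L\ge2\text{ and }k\ge14\log_2n,\\ 2^{\Theta(k)}&\text{if }L\ge2,\ n\ge2^k\text{, and the loss is cross-entropy.}\end{cases}$$

The last case shows that, for cross-entropy, the logarithmic width of the solution in the second case cannot be lowered by more than a constant factor.

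## 4 About slow training and false alarms

The proofs for this section are in Appendix D. We begin with an explicit example for cross-entropy.

**Proposition 4.1 (A planar example).** Take the $n=4J$ inputs $(5^js_1,\,25^js_2)$, with $1\le j\le J$ and $s_1,s_2=\pm1$, and the labels $y=s_1s_2$. This dataset is $(1,3)$-realizable, and $y$ is $(256m/n)$-hidden from the networks of depth 1 and width $m\ge1$. Every such network satisfies
$$\sqrt{\rho(\theta)}\ \ge\ \frac1{\cosh(\|f_\theta\|_\infty/2)}-\sqrt{\frac{512m}{n}},$$
and $\rho(\theta)\ge1-512m/n$ if $f_\theta=0$.

Proposition 3.2 of Verbockhaven et al. (2024) gives the gain of the best linearized neurons. On this dataset, at the zero output, even the best nonlinear neurons chosen jointly remove only an $O(1/n)$ fraction of the bottleneck per neuron.

One might ignore the tolerance and follow the projected gradient anyway. The obstruction then persists over time.

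**Proposition 4.2 (Stagnation).** For cross-entropy, suppose that $y$ is $\varepsilon$-hidden from a class of networks. Let $(f_t)$ be an absolutely continuous path in this class. Suppose that, for almost every $t$, the velocity $\dot f_t$ is the orthogonal projection of $v(f_t)$ onto some subspace. Then
$$\mathcal L(f_T)\ge\log2-\tfrac12\sqrt\varepsilon\,\Big(\|f_0\|+\sqrt{T\mathcal L(f_0)}\Big),$$
and $\mathcal L(f_T)\ge\log2-\varepsilon T/4$ if $f_0=0$.

For each $L$ and $\varepsilon>0$, and all large $k$ and $n$, the hypothesis on $y$ holds on some $(L,k)$-realizable dataset with at most $n$ samples, for the networks of depth $L$ and size at most $c(L,\varepsilon)N_L(k,n)$.

In the planar example, starting from zero, the loss stays above $\log2-64mT/n$. The unconstrained functional gradient flow has loss at most $2/(T+2)$.

For the square loss we have $\eta^*=0$, so there is no obstruction at the output. TINY, however, also measures bottlenecks inside the network. For a hidden pre-activation $a$, define $\rho^a$ as in Definition 2.1, using the tangent cone of $a$ and the desired update $v^a=-\partial\ell/\partial a$.

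**Proposition 4.3 (False alarms).** Fix $L\ge1$ and $\eta\in[0,1)$, and take the square loss. There is $c>0$ such that the following holds for all large $k$ and $n$. Some dataset with at most $n$ samples has a run of depth $L+1$ and width at most $k$, whose last hidden layer is one neuron with pre-activation $a$, such that
$$\rho=0\quad\text{and}\quad\rho^a>\eta\qquad\text{at all times }t>0.$$
This remains true if the subnetwork computing $a$ is replaced by any network of depth $L$ and size at most $cN_L(k,n)$ with the same values on the data.

## 5 Conclusion

At fixed depth, whether a small bottleneck is compatible with a small network depends on the loss through the single number $\eta^*$. Below this tolerance, the worst-case cost is that of memorization, even when a very small network solves the task. Proposition 3.3(c) gives a concrete reason to let growth methods add layers as well as neurons.

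These are worst-case statements about ReLU networks with scalar output, and the hard datasets mix very different length scales. Proposition 3.2 concerns the early phase of training, when the outputs are small. Proposition 4.2 concerns projected flow and does not cover arbitrarily long line-search steps. We do not know whether the same threshold holds for smooth activations or for well-conditioned data.

---

**Appendix outline**

- Appendix A constructs hidden directions and proves Proposition 2.3.
- Appendix B compares the constructions with earlier ones.
- Appendices C and D prove the results of Sections 3 and 4.

## A Theoretical details for Part 2

### A.1 From hidden directions to bottlenecks

**Lemma A.1.** Suppose that $u$ is $\varepsilon$-hidden from the architecture obtained by doubling every hidden layer of $f_\theta$. Then, for every $v\neq0$,
$$\operatorname{dist}(v,T_\theta)\ge(\cos(v,u)-\sqrt\varepsilon)\,\|v\|.$$
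If $v$ is a multiple of $u$, then $\operatorname{dist}(v,T_\theta)^2\ge(1-\varepsilon)\|v\|^2$.

*Proof.* The doubled architecture computes every difference quotient $(f_{\theta+\gamma\delta}-f_\theta)/\gamma$. By passing to the limit, $\langle u,h\rangle^2\le\varepsilon\|u\|^2\|h\|^2$ for all $h\in T_\theta$. This gives the second claim.

The point of a ray closest to $v$ has norm at most $\|v\|$. Since $T_\theta$ is a cone, we may therefore assume $\|h\|\le\|v\|$. Then
$$\|v-h\|\ge\frac{\langle v-h,u\rangle}{\|u\|}\ge(\cos(v,u)-\sqrt\varepsilon)\,\|v\|.\qquad\square$$

Doubling the hidden layers multiplies the size by at most 4.

### A.2 One hidden layer

Let $d\ge2$ and $\Lambda=d^2+1$. Given a finite list $S$ of vectors in $\{\pm1\}^d$, take the $J|S|$ inputs
$$x(j,s)=(\Lambda^js_1,\ \Lambda^{2j}s_2,\ \dots,\ \Lambda^{dj}s_d),\qquad1\le j\le J,\quad s\in S.$$
We write $\mathbb E_s$ for the average over $S$.

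**Lemma A.2.** Let $u\neq0$ depend only on $s$, with $\mathbb E_s[u]=0$ and $\mathbb E_s[us_i]=0$ for all $i$. Then $u$ is $(8d^3m/J)$-hidden from the networks of depth 1 and width $m\ge1$.

*Proof.* Let $h$ be such a network, and put $c_j=\mathbb E_s[u(s)h(x(j,s))]$. Then
$$\langle u,h\rangle=\frac1J\sum_jc_j,\qquad\frac1J\sum_jc_j^2\le\|u\|^2\|h\|^2.\tag{1}$$

*Splitting the scales.* Consider a neuron with bias $w_0$ and weights $w_1,\dots,w_d$, not all zero. With $s_0=1$, its pre-activation is $\sum_{i=0}^dw_i\Lambda^{ij}s_i$. Put $A_i(j)=|w_i|\Lambda^{ij}$.

Let $i<i'$ with $w_iw_{i'}\ne0$. The ratio $A_{i'}(j)/A_i(j)$ is multiplied by at least $\Lambda>d^2$ when $j$ increases by one. So it is below $1/d$ on an initial interval, lies in $[1/d,d]$ for at most one $j$, and exceeds $d$ afterwards.

Make the corresponding two cuts in $\{1,\dots,J\}$ for every such pair and every neuron. This gives at most $1+d(d+1)m\le2d^2m$ intervals.

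*The network on one interval.* Let $I$ be one of these intervals, with $|I|\ge2$. Each neuron has an index $i$, fixed on $I$, such that $A_i(j)>dA_{i'}(j)$ for all $i'\ne i$. Term $i$ then determines the sign of the pre-activation, and the neuron equals
$$\frac{1+\operatorname{sign}(w_i)s_i}{2}\Big(w_0+\sum_{i'=1}^dw_{i'}\Lambda^{i'j}s_{i'}\Big).$$
The part containing $w_0$ is affine in $s$, hence orthogonal to $u$. So is the output bias. Therefore, for some numbers $\gamma_1,\dots,\gamma_d$,
$$c_j=\sum_{i=1}^d\gamma_i\Lambda^{ij}\qquad(j\in I).$$

*Concentration on the last scales.* The polynomial $\prod_{i=1}^d(1-\Lambda^{-i}z)=1+\sum_{l=1}^dp_lz^l$ vanishes at $\Lambda,\dots,\Lambda^d$. Hence $c_j=-\sum_lp_lc_{j+l}$ whenever $j$ and $j+d$ lie in $I$. Moreover,
$$\sum_l|p_l|=\prod_{i=1}^d(1+\Lambda^{-i})-1\le e^{1/4}-1<\tfrac12.$$
Let $I'$ consist of the last $\min(d,|I|)$ elements of $I$. Summing the recurrence over $I\setminus I'$ gives $\sum_I|c_j|\le\sum_{I'}|c_j|+\frac12\sum_I|c_j|$. By Cauchy–Schwarz,
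$$\Big(\sum_{j\in I}|c_j|\Big)^2\le4d\sum_{j\in I}c_j^2.$$
This also holds when $|I|=1$. Applying Cauchy–Schwarz over the intervals gives $(\sum_j|c_j|)^2\le8d^3m\sum_jc_j^2$, and (1) concludes. $\square$

*Proof of Proposition 2.3 for $L=1$.* Choose an integer $b\ge1$ such that $\nu$ is supported in $\tau\{-b,\dots,b\}$, and set $d=2b$. Draw $t\sim\nu$, then draw $s$ uniformly among the sign vectors with $\sum_is_i=2t/\tau$. This law has rational weights, so it is the empirical law of a list $S$. Take $J=\lfloor n/|S|\rfloor$ and
$$F(x)=\frac\tau2\sum_{i=1}^d\big(\sigma(x_i+1)-\sigma(x_i-1)-1\big).$$
This network has width $2d$, and $F(x(j,s))=t$.

By symmetry, $\mathbb E[s_i\mid t]=2t/(\tau d)$. So $u=u_0(t)$ satisfies the assumptions of Lemma A.2. For $n\ge|S|$ we have $J\ge n/(2|S|)$. Since width is at most size, $c=\varepsilon/(16d^3|S|)$ works. $\square$

### A.3 Several hidden layers

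Let $K=[-1,4]^d$. Following Safran (2026), we use one layer to map many small cubes onto $K$.

**Lemma A.3.** There are $4^d$ maps $\iota_s(x)=q_s+\delta x$, with $\delta>0$ and disjoint images $\iota_s(K)\subset K$, such that:

1. every hyperplane meets at most a fraction $2^{-d}$ of these images;
2. a map $\Phi:\mathbb R^d\to\mathbb R^d$ with one hidden layer of $7d$ neurons satisfies $\Phi(\iota_s(x))=x$ for all $s$ and all $x\in K$.

*Proof.* For $s\in\{0,1,2,3\}^d$, let $z(s)\in\{0,1\}^{3d}$ list the bits $\mathbf 1\{s_i\ge j\}$, $j=1,2,3$. Some matrix $A_0$ satisfies $A_0z(s)=s$ for all $s$.

For each affinely independent $(d+1)$-tuple of points $z(s)$, the $d\times3d$ matrices that send it to an affinely dependent tuple form the zero set of a nonzero polynomial. Choose $A$ outside these finitely many sets, so close to $A_0$ that $q_s=Az(s)$ satisfies $\|q_s-s\|_\infty\le1/8$.

A nondegenerate simplex cannot lie in an arbitrarily thin slab. We can thus choose $\delta\le1/32$ so small that no hyperplane meets $d+1$ cubes $\iota_s(K)$ whose points $q_s$ are affinely independent.

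The points $z(s)$ of the cubes met by one hyperplane then lie in an affine subspace of dimension at most $d-1$. Such a subspace projects injectively onto some $d-1$ coordinates, so it contains at most $2^{d-1}$ Boolean points (Odlyzko, 1988). This proves the first claim.

Every $x\in\iota_s(K)$ satisfies $\|x-s\|_\infty\le1/4$, so the cubes are disjoint and lie in $K$. For such $x$, the ramps
$$\tilde z_{ij}(x)=2\sigma(x_i-j+\tfrac34)-2\sigma(x_i-j+\tfrac14)$$
compute $z(s)$, and $x_i=\sigma(x_i+1)-1$. Take $\Phi(x)=(x-A\tilde z(x))/\delta$. $\square$

For each $\mathbf s=(s^1,\dots,s^L)$, define the segment
$$\Gamma_{\mathbf s}(t)=\iota_{s^1}\circ\cdots\circ\iota_{s^L}(t,0,\dots,0),\qquad-1\le t\le1.$$
The first coordinate $G$ of the $L$-fold composition of $\Phi$ is a network of depth $L$ and width $7d$. It satisfies $G(\Gamma_{\mathbf s}(t))=t$.

The *state* of a neuron records whether its pre-activation is positive. A network *cuts* a segment if some hidden neuron has different states at the two endpoints. By induction over the layers, a network is affine on every segment that it does not cut.

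**Lemma A.4.** A network of depth $L$ with $m$ hidden neurons in total cuts at most a fraction $m2^{-d}$ of the $4^{dL}$ segments.

*Proof.* Draw $s^1,\dots,s^L$ independently and uniformly. Put $K_0=K$ and $K_l=\iota_{s^1}\circ\cdots\circ\iota_{s^l}(K)$.

Condition on $s^1,\dots,s^{l-1}$, and suppose that all neurons before layer $l$ have constant state on $K_{l-1}$. The pre-activations of layer $l$ are then affine on $K_{l-1}$. By Lemma A.3, each neuron of layer $l$ has non-constant state on $K_l$ with probability at most $2^{-d}$.

A union bound over the neurons shows that all states are constant on $K_L$ with probability at least $1-m2^{-d}$. The segment $\Gamma_{\mathbf s}$ lies in $K_L$. $\square$

The full family has too many segments to give a bound linear in the number of samples. We now thin it out.

**Lemma A.5.** Let $\varepsilon\in(0,1)$, and let $P$ be an integer with $1\le P\le\varepsilon2^{d/2}/e$. There is a list of $J\le18L^2P/\varepsilon$ segments, of which every network of depth $L$ and size at most $P$ cuts at most $\varepsilon J$.

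*Proof.* We use the following consequence of Warren's theorem (Warren, 1968; Anthony and Bartlett, 1999, Theorem 8.3). Given $R$ real polynomials $p_1,\dots,p_R$ of degree at most $D\ge1$ in at most $P$ variables, the vector $(\mathbf 1\{p_i>0\})_i$ takes at most $(11RD)^P$ values.

We count states layer by layer, as in Bartlett et al. (1998). There are $E=2\cdot4^{dL}$ endpoints and at most $P^L\le2^{PL}$ architectures. Fix an architecture, and fix the states of the neurons before layer $l$ at all endpoints. The pre-activations of layer $l$ at the endpoints are then at most $EP$ fixed polynomials in the parameters, of degree at most $L$. Hence the number of possible sets of cut segments is at most
$$2^{PL}(11EPL)^{PL}=(22EPL)^{PL}\le2^{8dL^2P}.$$
The last inequality uses $\log_2(44L)+2dL+d/2\le8dL$.

By Lemma A.4, each of these sets has density $p\le P2^{-d}\le\varepsilon2^{-d/2}/e$. Draw $J=\lceil17L^2P/\varepsilon\rceil$ segments independently and uniformly. By the Chernoff bound, at least $\varepsilon J$ of them fall in a given set with probability at most
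$$(ep/\varepsilon)^{\varepsilon J}\le2^{-\varepsilon Jd/2}\le2^{-8.5\,dL^2P}.$$
The union bound over all sets is below 1. $\square$

*Proof of Proposition 2.3 for $L\ge2$.* Write $\nu$ as the empirical law of a list $t_1,\dots,t_Q$ in $[-R,R]$, with $R>0$. Put
$$N=N_L(k,n),\qquad d=\lfloor2\log_2N\rfloor,\qquad P=\Big\lfloor\frac{\varepsilon2^{d/2}}{18QL^2}\Big\rfloor.$$
Then $7d\le k$. For large $N$ we have $P\ge cN\ge1$, for a constant $c>0$.

On each segment $\Gamma$ given by Lemma A.5, place the $Q$ inputs $\Gamma(t_i/R)$. There are $QJ\le2^{d/2}\le n$ inputs in all. On every segment, the values of $F=RG$ have law $\nu$.

Let $u=u_0\circ F$, and let $h$ have depth $L$ and size at most $P$. On an uncut segment, $h$ is affine in $t$, so that segment contributes zero to $\langle u,h\rangle$. The cut segments carry at most a fraction $\varepsilon$ of $\|u\|^2$. Cauchy–Schwarz gives $\langle u,h\rangle^2\le\varepsilon\|u\|^2\|h\|^2$. $\square$

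## B Theoretical comparison with other approaches

**The depth hierarchy of Safran (2026).** In our convention for depth, that work gives a $[0,1]$-valued network of depth $L+1$ and width $O(d^4)$. Under an absolutely continuous distribution, networks of depth $L$ and width $2^d/(2dL)$ cannot approximate it to squared error below $1/24$. The recursive copying in Lemma A.3 and the layer-by-layer collapse in Lemma A.4 are taken from there.

Our statements are on finite datasets and need three further ingredients.

- We replace general position by a weaker incidence property. It costs $7d$ neurons instead of $O(d^4)$, which gives the optimal order $2^{\Theta(k)}$.
- We hide an arbitrary non-affine profile up to arbitrarily small correlation. A fixed approximation error would not identify $\eta^*$.
- Lemma A.5 brings the number of samples down to the order of the number of parameters, with no logarithmic loss.

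**One hidden layer.** Arguments that count the pieces of the target, such as the one for $\ell_1$-radial functions of Safran and Shamir (2017), give bounds limited by the number of those pieces. Lemma A.2 instead gives $\Omega(n)$ against a solution of constant size. The stabilization of neuron states at large scales has been used to prove exact impossibility results, for instance by Liu and Yang (2026, Example 2.2). Here the unequal growth rates of the coordinates and the linear recurrence turn it into a correlation bound.

## C Proofs of Part 3

### C.1 Two lemmas on the critical tolerance

The first lemma is the inequality of Kantorovich (1948). The second adapts its classical equality case.

**Lemma C.1.** If $r\ne0$ and $v(x_i)=c_ir(x_i)$ with $0<\mu\le c_i\le M$, then $\cos(v,r)\ge2\sqrt{\mu M}/(\mu+M)$.

*Proof.* Averaging the inequalities $(c_i-\mu)(M-c_i)r(x_i)^2\ge0$ gives
$$(\mu+M)\langle v,r\rangle\ge\|v\|^2+\mu M\|r\|^2\ge2\sqrt{\mu M}\,\|v\|\,\|r\|.\qquad\square$$

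**Lemma C.2.** If $0\le\eta<\eta^*$, there are a lattice law $\nu$ on four nonzero points and a number $\beta$ with the following property. In $L^2(\nu)$, the function $u_0(t)=\psi(t)-\beta t$ is orthogonal to all affine functions, and $\cos(\psi,u_0)>\sqrt\eta$.

*Proof.* The function $\psi$ is odd, and it is continuous and positive on $(0,\infty)$. By definition of $\eta^*$, there are distinct $t_1,t_2>0$ such that $c_j=\psi(t_j)/t_j$ satisfy $(c_1-c_2)^2/(c_1+c_2)^2>\eta$.

Give each of $\pm t_j$ a mass proportional to $1/(c_jt_j^2)$. Up to a common factor,
$$\langle\psi,t\rangle=2,\qquad\|t\|^2=\frac1{c_1}+\frac1{c_2},\qquad\|\psi\|^2=c_1+c_2.$$
Thus $1-\cos^2(\psi,t)=(c_1-c_2)^2/(c_1+c_2)^2>\eta$. This strict inequality survives a small symmetric perturbation that makes the points and the masses rational.

Let $\beta t$ be the projection of $\psi$ onto $t$. Then $u_0$ is odd and orthogonal to $t$, and $\cos(\psi,u_0)=\sqrt{1-\cos^2(\psi,t)}$. $\square$

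### C.2 Proposition 3.1

Since $\eta^*\le\eta<1$, we are in the regression setting, and $0<\mu\le\psi(t)/t\le M$ with $M/\mu=\kappa$.

Keep the hidden layers of a solution. Let $H$ be the span of the constant function and the last hidden activations. Moving only the output layer shows that $H\subset T_\theta$. Also $y\in H$.

From $f_0=0$, follow $\dot f=\Pi_Hv(f)$, where $\Pi_H$ is the orthogonal projection onto $H$. This vector field is continuous with linear growth, so a global solution exists. It is realized by a continuous path of output parameters.

The residual $r=y-f$ lies in $H$. When $r\neq0$, Lemma C.1 gives
$$\rho\le1-\cos^2(v,r)\le\eta^*.$$
Since $\varphi(t)\le Mt^2/2$, we also have
$$\dot{\mathcal L}=-\|\Pi_Hv\|^2\le-\frac{\langle v,r\rangle^2}{\|r\|^2}\le-\mu^2\|r\|^2\le-\frac{2\mu^2}{M}\mathcal L.$$
So the loss tends to zero. $\square$

### C.3 Proposition 3.2

Take $\nu$ and $u_0$ from Lemma C.2. Choose $\varepsilon>0$ with $\cos(\psi,u_0)-2\sqrt\varepsilon>\sqrt\eta$. Apply Proposition 2.3, call its constant $c'$, and put $u=u_0\circ F$. Label the inputs by $F$ in regression and by $\operatorname{sign}F$ for cross-entropy. The dataset is $(L,k)$-realizable.

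At $f=0$ we have $v=\psi\circ F$. Hence $\cos(v,u)=\cos(\psi,u_0)$, and $\|v\|=\|\psi\|_{L^2(\nu)}>0$.

For each of the at most four labels, $v(x_i)$ is a continuous function of $f(x_i)$. So there is $B>0$, independent of $k$ and $n$, such that $\|f\|_\infty\le B$ implies $v\neq0$ and
$$\cos(v,u)\ge\cos(\psi,u_0)-\sqrt\varepsilon.$$
For networks of size at most $c'N_L(k,n)/4$, Lemma A.1 now gives $\sqrt\rho\ge\cos(\psi,u_0)-2\sqrt\varepsilon>\sqrt\eta$. $\square$

### C.4 Proposition 3.3

The flow $\dot f=v(f)$ from $f_0=0$ is a scalar equation at each input. Its solution depends on the input only through the label. In regression the residual tends monotonically to zero, and for cross-entropy $yf$ increases to infinity. In both cases the loss tends to zero. It suffices to realize this flow with $v\in T_\theta$ throughout.

**(a)** We adapt the standard memorization constructions cited in Section 1. Choose a linear form $t$ that takes distinct values on the distinct inputs, and sort these inputs by $t$.

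For $L=1$, use neurons $\sigma(t-b_j)$ with $b_j$ just below the $j$-th value. Their activation matrix is triangular and invertible. The output weights therefore realize every function and every direction.

For $L=2$, let $g=\lceil\sqrt n\rceil$. Split the inputs into at most $g$ consecutive groups of at most $g$ points. In the first layer, put a kink at the first and last point of each group. With these at most $2g$ neurons, a second-layer pre-activation can be any function that is affine in $t$ on each group.

For $1\le j\le g$, fix such a function $z_j$ that is at least $1$ at points of rank $\ge j$ within their group, and at most $-1$ at the other points. Given $f$, let $w_j$ be constant on each group, equal to the increment of $f$ from rank $j-1$ to rank $j$. Here $f$ is taken to be $0$ at rank $0$, and $w_j=0$ on groups with fewer than $j$ points. With $C=1+2\|f\|_\infty$,
$$f=\sum_{j=1}^g\big(\sigma(Cz_j+w_j)-\sigma(Cz_j)\big).$$
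The parameters depend continuously on $f$. Since $|w_j|<C$, varying the $w_j$ with $C$ fixed realizes every direction. For $L>2$, append identity layers, which preserve the nonnegative activations.

**(b)** Keep the first $L-2$ hidden layers of a solution, and call their output $\xi$. If $L=2$, then $\xi$ is the input.

The last two hidden layers have at most $4^k$ joint states. A sample has a given joint state and label $+1$ exactly when $\xi$ satisfies at most $2k+1$ affine inequalities. On a finite dataset, the strict ones can be shifted so that all take the form $g_i(\xi)\le0$. For large $C$, the indicator of these samples is
$$\sigma\Big(1-C\sum_i\sigma(g_i(\xi))\Big).$$
Summing over the states gives $(1+y)/2$, within the stated width. Along the flow, both $f$ and $v$ are multiples of $y$, so the output layer realizes them.

**(c)** Let $F$ be a solution. In regression, use neurons $\sigma(F-b_j)$ with $b_j$ just below the $j$-th label value. They span all functions of the label. For cross-entropy, $y=\sigma(CF+1)-\sigma(CF-1)-1$ for large $C$. In both cases the output layer realizes the flow. $\square$

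### C.5 Corollary 3.4

The upper bounds are Propositions 3.1 and 3.3. For the lower bounds, apply Proposition 3.2 at time $0$: a run of tolerance $\eta<\eta^*$ has size greater than $cN$, where $N=N_L(k,n)$.

A network of width $m$ in dimension $d$ has size $O(md)$ if $L=1$, and $O(md+m^2)$ if $L\ge2$. In the first case $d=O(1)$, so $m=\Omega(n)$. In the second case $d=O(\log N)$, so $m=\Omega(\sqrt N)$. $\square$

## D Proofs of Part 4

### D.1 Proposition 4.1

On the data, $|x_2|>|x_1|$ and $|x_1|\le5^J$. Hence
$$\sigma(x_2+x_1)-\sigma(x_2-x_1)-\sigma(x_1+5^J)+5^J=x_1\operatorname{sign}(x_2),$$
which has the sign of $y$.

Lemma A.2 applies with $d=2$, $S=\{\pm1\}^2$ and $u=s_1s_2$. It gives $\varepsilon=64m/J=256m/n$.

If $\|f\|_\infty=B$, then $v(x_i)=c_iy_i$ with $1/(1+e^B)\le c_i\le1/(1+e^{-B})$. The ratio of these bounds is $e^B$, so Lemma C.1 gives $\cos(v,y)\ge1/\cosh(B/2)$. Both bounds on $\rho$ now follow from Lemma A.1, applied with width $2m$. $\square$

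### D.2 Proposition 4.2

Since $\dot f$ is a projection of $v$, we have $\dot{\mathcal L}=-\|\dot f\|^2$. Put
$$\Delta=\mathcal L(f_0)-\mathcal L(f_T)=\int_0^T\|\dot f_t\|^2\,dt.$$
Cauchy–Schwarz gives $\|f_T\|\le\|f_0\|+\sqrt{T\Delta}$. By convexity of the loss,
$$\mathcal L(f_T)\ge\log2-\tfrac12\langle y,f_T\rangle\ge\log2-\tfrac12\sqrt\varepsilon\,\big(\|f_0\|+\sqrt{T\Delta}\big).$$
The first claim follows from $\Delta\le\mathcal L(f_0)$. If $f_0=0$, the inequality reads $\Delta\le\frac12\sqrt{\varepsilon T\Delta}$, so $\Delta\le\varepsilon T/4$.

For the existence statement, assume $\varepsilon<1$. Apply Lemma C.2 with $\eta=1-\varepsilon/4$, then Proposition 2.3 with $\varepsilon/4$. With $u=u_0\circ F$, the labels $y=\operatorname{sign}F$ decompose orthogonally as $2u+2\beta F$, where $\|2u\|\le1$ and $\|2\beta F\|\le\sqrt\varepsilon/2$. Each of the two terms contributes at most $\frac12\sqrt\varepsilon\,\|h\|$ to $|\langle y,h\rangle|$. $\square$

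For comparison, the unconstrained flow is $f_t=s(t)y$ with $s+e^s=t+1$. Since $s\le e^s-1$, its loss is at most $e^{-s}\le2/(t+2)$.

### D.3 Proposition 4.3

Take $\varphi(t)=t^2/2$. Let $\nu$ be uniform on $\{-b,\dots,b\}$, and let $g(t)=\mathbf 1\{t=b\}$. The projection of $g$ onto the affine functions carries a fraction
$$\frac1{2b+1}+\frac{3b}{(b+1)(2b+1)}\le\frac4{2b+1}$$
of $\|g\|^2$. Let $u_0$ be the remaining part of $g$. Choose $b$ large and $\varepsilon$ small, so that $\cos(g,u_0)-\sqrt\varepsilon>\sqrt\eta$.

Apply Proposition 2.3, and let $c$ be a quarter of its constant. Put
$$a=F-b+\tfrac12,\qquad y=2\sigma(a)=g\circ F,\qquad f_t=\omega(t)\,\sigma(a),\qquad\omega(t)=2(1-e^{-t}).$$
Then $v=y-f_t=\dot f_t$, so this is a run with $\rho=0$.

For $t>0$, the desired update $v^a=\omega\,\mathbf 1\{a>0\}\,v$ is a positive multiple of $g\circ F$. It does not depend on which subnetwork computes $a$. Apply Lemma A.1 to that subnetwork. It gives $\rho^a>\eta$ whenever the subnetwork has depth $L$ and size at most $cN_L(k,n)$. The network $F$ itself has size $O(\log^2N_L(k,n))$, so it meets this bound for large $k$ and $n$. $\square$
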